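# A tensor trust-region continuation method for polynomial systems of arbitrary scaling, and tropical Bézout in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A small residual says little about a badly scaled or singular nonlinear system. This paper studies the stronger task of finding an exact root of a system whose coefficients differ from the given ones by a *relative* error $\epsilon$. The results are the following: (i) a trust-region norm is constructed in which the mean square condition number of a Gaussian polynomial system has a bound independent of the variances; (ii) for any $n$ complex forms in $n+1$ variables, a Las Vegas algorithm finds a projective root with componentwise backward error $\epsilon$ in expected time polynomial in the input length, $\log(1/\epsilon)$ and the ratio of the largest to the smallest degree; (iii) this holds for floating-point coefficients, so the cost is polynomial in the *double* logarithm of their range; (iv) an exact common zero in tropical projective space of any $n$ homogeneous tropical polynomials in $n+1$ variables, with rational coefficients and binary exponents, is found in expected polynomial time. Sparse versions are proved for Newton polytopes that are dilates of one polytope and, in the tropical case, for products of simplices.

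**MSC:** 65H10; 65H20; 14T90; 68Q25

**Keywords:** Tensor model; Trust region; Polynomial systems; Backward error; Tropical Bézout theorem

## 1 Introduction

Consider the square system

$$S_i(w)=\sum_{a\in A_i}c_{ia}w^a=0,\qquad i=1,\dots,n,\quad w\in(\mathbb C^*)^n, \tag{1.1}$$

where each $A_i\subset\mathbb Z^n$ is finite. Each coefficient is a nonzero floating-point number $m2^e$, with a Gaussian integer $m$ and an integer $e$. The data $m,e,a$ are written in binary, and $L$ is their total length. The coefficients can therefore be doubly exponentially large or small in $L$. We measure accuracy by

$$\beta(w)=\max_i\frac{|S_i(w)|}{\sum_a|c_{ia}w^a|}, \tag{1.2}$$

with $0/0=0$ when zero coordinates are allowed. As in the linear case [15], $\beta(w)\le\epsilon$ means that $w$ is an exact root after each $c_{ia}$ is changed by at most $\epsilon|c_{ia}|$. Absent terms stay absent.

This is much stronger than a small residual. The homogeneous system

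$$w_j^2-w_0w_{j+1}=0\quad(1\le j<n),\qquad w_n^2=0$$

has the single root $(1:0:\dots:0)$. The point $w_0=1$, $w_j=2^{-2^{j-1}}$ has residual $2^{-2^n}$, although $w_1=1/2$. In contrast, $\beta(w)<1$ holds only at the root.

Tensor methods were introduced for singular and ill-conditioned systems [19]. Wang and Liu [25] combined a tensor model with a trust region. They sought global convergence without nondegeneracy, and asked whether models of higher order can be used. Their analysis assumes an accurate quasi-Newton matrix and gives no bound on the cost. For polynomial systems the underlying question can be made precise: can a root be found at polynomial cost, whatever the conditioning and scaling?

The closest earlier results concern Smale's 17th problem. Beltrán and Pardo [2], Bürgisser and Cucker [4] and Lairez [11] obtained polynomial average or smoothed bounds for particular Gaussian distributions. The bounds for structured systems [5] and sparse systems [12] involve condition numbers. The worst-case problem for $n$ forms in $n+1$ variables is recorded as open in [1]. Even a bound polynomial in the logarithm of the condition number or of the coefficient range would be exponential in $L$.

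The limit of bad scaling is a combinatorial problem. Given tropical polynomials

$$F_i(X)=\max_{a\in A_i}(h_{ia}+a\cdot X),\qquad i=1,\dots,n, \tag{1.3}$$

one seeks a *common zero*, that is, a point at which every maximum is attained at least twice. For generic heights $h_{ia}$, this is the problem of finding a mixed cell of a prescribed lifting [8]. The linear case is solved by the tropical Cramer rule [17]. With an unrestricted number of equations, deciding solvability is NP-complete [24]. Square systems can be solved by pivoting [9], but to my knowledge no polynomial bound was known even in degree two.

We prove expected polynomial time bounds for both problems. Theorem 4.2 treats (1.1) for arbitrary forms, and for Newton polytopes that are dilates of one polytope. Its cost also depends polynomially on the ratio of the degrees or dilation factors. Theorem 4.3 treats (1.3) in these two cases and for products of simplices, without that dependence.

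Section 2 presents the model and the algorithm. Section 3 proves convergence and bounds the cost under a geometric assumption. Section 4 verifies the assumption and derives the two theorems.

## 2 Motivation and the tensor trust-region model

Put $w=e^x$, with $x\in\mathbb C^n$ taken modulo $2\pi\mathrm i\mathbb Z^n$. Let $N=\sum_i|A_i|$ and $P_i=\operatorname{conv}A_i$. For real heights $h$ and $\eta\in\mathbb C^N$, define

$$\ell_{ia}(x)=h_{ia}+a\cdot x,\qquad g_i^{\eta,h}(x)=\sum_{a\in A_i}\eta_{ia}e^{\ell_{ia}(x)}.$$

Then $S=g^{\omega,h^*}$, where $h^*_{ia}=\log|c_{ia}|$ and $\omega_{ia}=c_{ia}/|c_{ia}|$.

Let $D=\operatorname{MV}(P_1,\dots,P_n)$ be the mixed volume, normalized to be $1$ for unit simplices. Let $D_{ik}$ be the mixed volume obtained when $P_i$ is replaced by $P_k$. By Bernstein's theorem [3], a system supported in the $P_i$ has at most $D$ isolated roots in the torus. For almost every $\eta$, the system $g^{\eta,h}$ has exactly $D$ roots, all nonsingular.

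A step should be allowed to change the ratio of two terms greatly when that ratio is already extreme. For $q=(k,a,b)$ with $a,b\in A_k$, write $\lambda_q=\ell_{ka}-\ell_{kb}$ and $e_q=a-b$. There are at most $N^2$ such indices. Define

$$\|v\|_x=\max_q\frac{|e_q\cdot v|}{1+|\operatorname{Re}\lambda_q(x)|}. \tag{2.1}$$

If $D>0$, the $e_q$ span $\mathbb R^n$, so this is a norm. It is modeled on the Dikin norm of interior-point methods [14]. At a nonsingular root $x$ of $g=g^{\eta,h}$, define the condition number

$$\mu=\Big\|\nabla g(x)^{-1}\operatorname{diag}\big(e^{F_i(\operatorname{Re}x)}\big)\Big\|, \tag{2.2}$$

where the operator norm is taken from $\|\cdot\|_\infty$ to $\|\cdot\|_x$.

At a centre $x$, let $b_i$ maximize $\operatorname{Re}\ell_{ia}(x)$ over $A_i$, and put $u_{ia}=\operatorname{Re}(\ell_{ib_i}-\ell_{ia})(x)\ge0$. The local model is

$$G_i(v,r)=\sum_a\eta_{ia}\exp\big(\ell_{ia}(x)-\ell_{ib_i}(x)-ru_{ia}+(a-b_i)\cdot v\big). \tag{2.3}$$

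For real $r$, this is the $i$th equation with heights $(1+r)h$ at the point $x+r\operatorname{Re}x+v$, divided by its $b_i$th exponential. Each exponent has real part at most $-u_{ia}+|r|u_{ia}+\|v\|_x(1+u_{ia})$. Hence, also for complex $r$,

$$\|G(v,r)\|_\infty\le e^{1/2}\|\eta\|_1\le 2\|\eta\|_1\qquad\text{if }\|v\|_x\le\tfrac12,\ |r|\le\tfrac12. \tag{2.4}$$

This bound does not involve the heights. They can therefore be increased geometrically.

The algorithm has two stages. The first is a polyhedral homotopy [8] with Gaussian coefficients, started at a random root as in [2]. It reaches the heights $h^*$. The second moves the coefficients along a random complex ray, using a tensor model of high order, namely a Taylor polynomial of the solution branch. High-order steps inside sectors free of critical values go back, in one variable, to Smale [22] and Shub and Smale [21]. High-order predictors for systems are used in [23].

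A *cell* for given heights is a point $X\in\mathbb R^n$ at which each $F_i$ is attained by exactly two exponents $a_i^+,a_i^-$, such that the matrix $E$ with rows $a_i^+-a_i^-$ is nonsingular. Its *volume* is $|\det E|$. The integer $\kappa$, the heights $h^0$ and the random cell used below are supplied by Assumption i. Put

$$B=40N,\qquad \vartheta=4\kappa n^2N^2,\qquad \alpha=\frac1{10\vartheta},\qquad \varrho=\frac1{4000B^2\vartheta}.$$

The parameters $s_0\ge1\ge s_1>0$ and $K$ are fixed in Section 3.

**Algorithm 1**

*Initial:* Draw independently a standard complex Gaussian vector $\xi\in\mathbb C^N$, a uniform point $\gamma$ on the unit circle, and a cell $X$ for $h^0$. Draw $\nu$ uniformly from $\mathbb Z^n/E\mathbb Z^n$.

*Step 1:* Solve $(E\zeta)_i=\operatorname{Log}(-\xi_{ia_i^-}/\xi_{ia_i^+})+2\pi\mathrm i\nu_i$. Correct $s_0X+\zeta$ to a root $x$ of $g^{\xi,s_0h^0}$.

*Step 2:* Follow this root with heights $sh^0$ as $s$ decreases from $s_0$ to $s_1$. At each step set $\triangle=1/(800B^2\mu^2)$ and choose a rational $r$ with $\triangle/4\le|r|\le\triangle$, shortening the last step if necessary. Replace $s$ by $(1+r)s$ and correct $x+r\operatorname{Re}x$.

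*Step 3:* Replace the heights $s_1h^0$ by $s_1h^*$ and correct. Follow the root with heights $sh^*$ from $s=s_1$ to $s=1$, by the rule of Step 2.

*Step 4:* Set $z=\varrho\gamma$ and correct to a root $x(z)$ of $g^{\xi+z\omega,h^*}$. While $|z|<80N/\epsilon$, replace $z$ by $(1+\alpha/400)z$, predict the new root by the Taylor polynomial of order $K$ of $x(\cdot)$ at the old value, and correct.

*Step 5:* Compute $\beta(e^x)$ within $\epsilon/4$. Return $x$ if the computed value is at most $3\epsilon/4$. Otherwise restart.

**Remark** Corrections use the iteration of Lemma 3.1, except in the loop of Step 4, where Newton's method is used. A pass is abandoned and restarted if it exceeds the time bound of Lemma 3.8.

## 3 Convergence results

We consider a class of inputs with the following properties.

**Assumption i**

(A) $D>0$, and an integer $\kappa$ is given such that $D_{ik}\le\kappa D$ for all $i,k$.

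(B) Integer heights $h^0$ can be computed in polynomial time, and they have a set of cells of total volume $D$. A cell of this set can be drawn in polynomial time, with a law within total variation distance $1/20$ of the law proportional to volume.

Both conditions concern only the supports. Below, "poly" denotes a quantity bounded by a fixed polynomial in $L$, $\kappa$ and $\log(1/\epsilon)$, where $0<\epsilon<1$. In particular $D\le2^{\rm poly}$.

Until Theorem 3.9, we suppose that the cell has exactly the proportional law. The *label* $(X,\nu)$ is then uniform on a set of size $D$ and independent of $\xi$. Let $\Xi$ be the event

$$\|\xi\|_1\le20N,\qquad \min_{i,a}|\xi_{ia}|\ge\frac1{20N}.$$

Its complement has probability at most $\sqrt\pi/40+1/400<1/20$.

**Lemma 3.1** *Let $G,\tilde G$ be holomorphic maps from a neighbourhood of a norm ball $\|v\|\le1/2$ in $\mathbb C^n$ to $(\mathbb C^n,\|\cdot\|_\infty)$. Suppose that $G(0)=0$, that $\mu=\|\nabla G(0)^{-1}\|$ is finite, and that on the ball*

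$$\|G\|_\infty\le B,\qquad \|\tilde G-G\|_\infty\le\delta\le\frac1{200B\mu^2}.$$

*Then $B\mu\ge1/2$, and $v\mapsto v-\nabla G(0)^{-1}\tilde G(v)$ is a $1/3$-contraction of the ball $\|v\|\le1/(100B\mu)$ into itself. The unique zero $\tilde v$ of $\tilde G$ in this ball satisfies*

$$\|\tilde v\|\le\tfrac32\mu\delta,\qquad \tfrac34\mu\le\|\nabla\tilde G(\tilde v)^{-1}\|\le\tfrac32\mu.$$

*Proof* Cauchy's estimate gives $\|\nabla G(0)\|\le2B$, so $B\mu\ge1/2$. For $\|v\|\le1/4$ it gives $\|\nabla G(v)\|\le4B$ and $\|\nabla(\tilde G-G)(v)\|\le4\delta$. By the Schwarz lemma, $\|\nabla G(v)-\nabla G(0)\|\le24B\|v\|$. On the smaller ball, therefore,

$$\|I-\nabla G(0)^{-1}\nabla\tilde G(v)\|\le0.24+0.04<1/3.$$

The iteration moves the origin by at most $\mu\delta$, which is at most half the radius. The contraction principle and the Neumann series give the assertions. □

The zero $\tilde v$ is nonsingular and interior to the ball. It therefore varies continuously when $\tilde G$ does.

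**Lemma 3.2** *Let $\|\xi\|_1\le20N$, and let $x$ be a nonsingular root of $g^{\xi,h}$ with condition number $\mu$. For real $|r|\le1/(800B^2\mu^2)$, it continues to a root of $g^{\xi,(1+r)h}$ with condition number in $[\mu/2,2\mu]$.*

*Proof* By (2.4) and the Schwarz lemma in $r$, we have $\|G(v,r)-G(v,0)\|_\infty\le4B|r|$. Lemma 3.1 gives a root $x'=x+r\operatorname{Re}x+v$, with $\|v\|_x\le1/50$ and $|r|\le1/200$.

The new value of $\operatorname{Re}\lambda_q$ is $(1+r)\operatorname{Re}\lambda_q(x)+e_q\cdot\operatorname{Re}v$. Each denominator in (2.1) thus changes by a relative amount at most $1/40$. At $x'$, the largest exponential in equation $i$ is at most $e^{1/50}$ times the $b_i$th one in modulus. These two facts and the bound on the inverse in Lemma 3.1 prove the claim. □

The next lemma is the main estimate. The use of Gaussian root densities together with mixed volumes follows Malajovich and Rojas [13]. The denominators in (2.1) make the resulting integral finite and independent of the heights.

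**Lemma 3.3** *For all real heights $h$,*

$$\mathbb E_\xi\sum_{g^{\xi,h}(x)=0}\mu^2\le\vartheta D. \tag{3.1}$$

*Proof* Write $g=g^{\xi,h}$. At a root, let $J_i$ be the $i$th column of $\nabla g^{-1}$, and put

$$m_{qi}=\frac{e^{F_i(\operatorname{Re}x)}|e_q\cdot J_i|}{1+|\operatorname{Re}\lambda_q(x)|}.$$

Then $\mu=\max_q\sum_i m_{qi}$, so $\mu^2\le n\sum_{q,i}m_{qi}^2$. It suffices to show that $\mathbb E\sum_x m_{qi}^2\le4\kappa D$ for fixed $i$ and $q=(k,a,b)$.

Condition on the equations other than the $i$th. By Sard's theorem, they almost surely cut out a smooth curve $\Gamma$ transversally. In a local parameter $t$ on $\Gamma$, put $f(t)=g_i(x(t))$. At a simple zero of $f$ we have $J_i=x'(t)/f'(t)$. For every nonnegative measurable function $\psi$ on the chart,

$$\mathbb E\sum_{f(t)=0,\ f'(t)\ne0}\frac{\psi(t)}{|f'(t)|^2}\le\frac1\pi\int\psi(t)e^{-2F_i(\operatorname{Re}x(t))}\,dA(t). \tag{3.2}$$

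To see this, single out one coefficient and write $f=e^{\ell_{ia_0}}(\xi_{ia_0}-\phi(t))$. At a zero, $|f'|=|e^{\ell_{ia_0}}\phi'|$. Integrate over $\xi_{ia_0}$ using the area formula for $\phi$, which cancels $|\phi'|^2$. Averaging over the remaining coefficients leaves at most the integral of $\psi$ times the density of $f(t)$ at zero. That density is $(\pi\sum_a|e^{\ell_{ia}}|^2)^{-1}\le e^{-2F_i}/\pi$, which proves (3.2).

Summing (3.2) over a partition of $\Gamma$ into pieces of charts gives

$$\mathbb E\sum_xm_{qi}^2\le\frac1\pi\int_\Gamma\frac{|(\lambda_q\circ x)'|^2}{(1+|\operatorname{Re}\lambda_q|)^2}\,dA.$$

Regard $\lambda_q$ as a map from $\Gamma$ to $\mathbb C/2\pi\mathrm i\mathbb Z$. A regular preimage of a point is an isolated solution of the $n-1$ conditioned equations and one binomial equation, whose Newton segment $[a,b]$ lies in $P_k$. There are at most $D_{ik}\le\kappa D$ such preimages. By the area formula, the last expression is at most

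$$\frac{\kappa D}{\pi}\cdot2\pi\int_{\mathbb R}\frac{dt}{(1+|t|)^2}=4\kappa D.\qquad\square$$

**Lemma 3.4** *There is $s_0=2^{\rm poly}$ such that, on $\Xi$, Step 1 is well defined and sends distinct labels to distinct nonsingular roots. These roots have $\mu\le2^{\rm poly}$.*

*Proof* The point $x^0=s_0X+\zeta$ solves the binomial system formed by the terms $a_i^\pm$. Take $0\le\nu_i<|\det E|$. On $\Xi$, Cramer's rule bounds $\|\zeta\|_\infty$ by $2^{\rm poly}$, independently of $s_0$.

Every other affine function in (1.3) is below the maximum at $X$ by at least $1/|\det E|$. At $x^0$, each omitted term therefore has

$$u_{ia}\ge u:=s_0/|\det E|-2^{\rm poly}.$$

Once $u>0$, the binomial root has condition number at most $2^{\rm poly}$, again independently of $s_0$. The omitted terms contribute at most $Be^{-u/2}$ to (2.3) for $r=0$ and $\|v\|_{x^0}\le1/2$. For a sufficiently large $s_0=2^{\rm poly}$, Lemma 3.1 gives a root $x^0+v$ with $\mu\le2^{\rm poly}$ and $\|Ev\|_\infty<1$, at which the terms $a_i^\pm$ still have the two largest exponentials.

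The root thus determines the cell. Suppose that $\nu$ and $\nu'$ give the same root within one cell. Then $2\pi\mathrm i(\nu-\nu'-Em)=E(v'-v)$ for some $m\in\mathbb Z^n$. The right side has norm less than $2$, so $\nu-\nu'=Em$. □

Choose a rational $s_1\ge2^{-\rm poly}$ with

$$s_1\le\big(8000B^2\vartheta(1+\|h^*-h^0\|_\infty)\big)^{-1}.$$

**Lemma 3.5** *Except on an event of probability at most $4/20$, the event $\Xi$ holds, Steps 1–3 finish after $O(B^2\vartheta\log(s_0/s_1^2))$ steps, and their final root has $\mu^2\le20\vartheta$. For fixed $\xi$, distinct successful labels give distinct final roots.*

*Proof* Fix $\xi\in\Xi$. Continuation through nonsingular roots is unique in both directions. By Lemma 3.4, the map from labels to current roots is therefore injective wherever it is defined. Since the label is uniform, (3.1) gives, at each fixed point of the homotopy,

$$\mathbb E\big[\mu^2;\ \Xi\text{ holds and the continuation exists}\big]\le\vartheta.$$

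Apply Markov's inequality three times, using Tonelli's theorem for the integral. Outside an event of probability $3/20$, we have

$$\int\mu^2\,\frac{|ds|}{s}\le20\vartheta\log(s_0/s_1^2)$$

along the existing part of the path, and $\mu^2\le20\vartheta$ at the ends of Steps 2 and 3 if they are reached.

By Lemma 3.2, each full step extends the path and contributes at least $(\mu^2/4)(|r|/2)\ge1/(25600B^2)$ to the integral. This bounds the number of steps.

It remains to justify the change of heights in Step 3. Interpolate linearly between $s_1h^0$ and $s_1h^*$. This perturbs the local model by at most $2Bs_1\|h^*-h^0\|_\infty\le1/(4000B\vartheta)$. Lemma 3.1 applies throughout the interpolation, so this change is also a continuation through nonsingular roots. □

For the second stage, write $H(x,z)=g^{\xi,h^*}(x)+zS(e^x)$ and $y_q=e^{\lambda_q}$. Each nonsingular root at $z=0$ determines a germ $x(z)$.

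**Lemma 3.6** *For almost every $\xi$, all but a fraction $1/20$ of the pairs (root at $z=0$, direction $\gamma$) have the following property. The germ continues holomorphically through nonsingular roots to the sector $|\arg(z/\gamma)|<\alpha$, and there each $y_q(x(z))$ is constant or omits the value $1$.*

*Proof* Apply Sard's theorem to one coefficient of each equation. For almost every $\xi$, the equations $H=0$ define a smooth algebraic curve $C\subset(\mathbb C^*)^{n+1}$, on which the full Jacobian has rank $n$. Discard the components on which $z$ is constant. Let $Y$ be the compact Riemann surface, possibly disconnected, that completes the others. Let $m_p$ be the local degree of $z$ at $p\in Y$. At a point of $C$, the matrix $\nabla_xH$ is nonsingular exactly when $m_p=1$.

Let $\Sigma$ be the finite set of points $p$ with $z(p)\in\mathbb C^*$ for which one of the following holds:

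- $p\notin C$;
- $m_p>1$;
- $y_q(p)=1$ for some $y_q$ that is nonconstant near $p$.

We first prove

$$\sum_{p\in\Sigma}m_p\le5\kappa n^2N^2D. \tag{3.3}$$

The equation $H_i$ is supported in $P_i\times[0,1]$. Add one equation supported in $Q\times[0,j]$. By Bernstein's theorem and multilinearity, the number of isolated solutions is at most

$$jD+\sum_i\operatorname{MV}(P_1,\dots,P_{i-1},Q,P_{i+1},\dots,P_n). \tag{3.4}$$

Apply this to a generic fibre of $y_q$. On the components where it is nonconstant, $y_q$ has total degree at most $n\kappa D$.

Next consider $R_q=d\log y_q/d\log z$. By Cramer's rule, it is a ratio of two Laurent polynomials supported in $(\sum_kP_k)\times[0,n]$, with denominator $\det\nabla_xH$. Applying (3.4) to a generic fibre shows that its poles have total order at most $(n+n^2\kappa)D$.

If $p\in\Sigma\setminus C$, some coordinate $w_j$ has a zero or pole at $p$. Since the $e_q$ span, so does some $y_q$. Then $R_q$ has a pole of order $m_p$. If $p\in C$ and $m_p>1$, smoothness gives a $q$ with $d\log y_q\ne0$ at $p$. Then $R_q$ has a pole of order $m_p-1\ge m_p/2$. The remaining points of $\Sigma$ have $m_p=1$ and lie in the fibres $y_q=1$. The sum in (3.3) is thus at most $N^2(2n+2n^2\kappa+n\kappa)D$, as required.

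Continue each of the $D$ germs along every ray from the origin until it first meets $\Sigma$. This defines a holomorphic branch on the plane with finitely many outward radial slits removed. At most $m_p$ of these radial lifts end at a given $p$. By (3.3), the $D$ branches have at most $5\kappa n^2N^2D$ slits altogether. A given slit meets the random sector with probability $\alpha/\pi$. The fraction of bad pairs is therefore at most $5\kappa n^2N^2\alpha/\pi<1/20$. □

We use Landau's theorem in the following form [7]: if $y$ is holomorphic on the unit disc and omits $0$ and $1$, then

$$|y'(0)|\le2|y(0)|\big(|\log|y(0)||+5\big).$$

Let $z_k=\varrho\gamma(1+\alpha/400)^k$ be the points of Step 4. Their number is poly, and $|z_k|\le R:=160N/\epsilon$.

**Lemma 3.7** (a) *A branch with the property of Lemma 3.6 satisfies*

$$\|x(z)-x(z_k)\|_{x(z_k)}\le\tfrac14\qquad\text{for }|z-z_k|\le\alpha|z_k|/200.$$

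*Its tensor model of order $K$ at $z_k$ predicts $x(z_{k+1})$ with error at most $2^{-K}$ in this norm.*

(b) *With probability at least $19/20$, all nonsingular roots at all the points $z_k$ have $\mu\le2^{\rm poly}$.*

*Proof* (a) Around each such $z$, the disc of radius $\alpha|z_k|/4$ lies in the sector. Put $\lambda(z)=\lambda_q(x(z))$. Either $\lambda$ is constant or Landau's theorem applies to $e^\lambda$. In both cases,

$$|\lambda'(z)|\le\frac{40}{\alpha|z_k|}\big(1+|\operatorname{Re}\lambda(z)|\big).$$

By Gronwall's inequality,

$$|\lambda(z)-\lambda(z_k)|\le(e^{1/5}-1)\big(1+|\operatorname{Re}\lambda(z_k)|\big).$$

This proves the first assertion. The point $z_{k+1}$ lies at half the stated radius, so Cauchy's estimates prove the second.

(b) Fix $\gamma$ and $k$. For $|m|\le R$, the density of $\xi_{ia}+m$ divided by that of $2R\xi_{ia}$ is

$$4R^2\exp\big(-|\eta-m|^2+|\eta|^2/(4R^2)\big)\le7R^2.$$

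Multiplying all coefficients by $2R$ decreases $\mu$. By (3.1), the probability that some nonsingular root at $z_k$ has $\mu>t$ is thus at most $(7R^2)^N\vartheta D/t^2$. A union bound over $k$, with $t=2^{\rm poly}$, finishes the proof. □

**Lemma 3.8** *Suppose that a pass satisfies the conclusions of Lemmas 3.5, 3.6 and 3.7(b). Then, with $K=\mathrm{poly}$, it can be executed in poly bit operations, and it is accepted in Step 5.*

*Proof* The initial change in Step 4 perturbs the local model by at most $B\varrho=1/(4000B\vartheta)$, so Lemma 3.1 applies. The total number of steps is poly and does not depend on $K$.

We first bound the sizes of the exact quantities. Put $\tau=\max_q|\operatorname{Re}\lambda_q(x)|$. Initially $\tau\le2^{\rm poly}$, and each step multiplies $1+\tau$ by at most a constant. Since the $e_q$ are spanning integer vectors of polynomial length, Cramer's rule gives

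$$2^{-\rm poly}\|v\|_x\le\|v\|_\infty\le2^{\rm poly}(1+\tau)\|v\|_x.$$

Hence all iterates have size at most $2^{\rm poly}$. In the first stage, $\mu$ grows by at most a constant factor per step. In the second, it is bounded by Lemma 3.7(b).

Consequently there is $Q=\mathrm{poly}$, independent of $K$, with the following property in the maximum norm. Within distance $2^{-Q}$ of each exact iterate and its parameter value, the local model and its first two derivatives are bounded by $2^Q$. The inverse Jacobian at the iterate has the same bound.

Newton's method therefore converges quadratically from distance $2^{-CQ}$, for an absolute constant $C$. By Lemma 3.7(a), an order $K=O(Q)$ puts each predictor within this distance. The other corrections are the contractions of Lemma 3.1. Their estimates have enough slack to allow a rounded centre and a nearly maximal $b_i$. Thus every correction reaches $p$ correct bits in a number of iterations polynomial in $p$ and $Q$. Errors do not accumulate, because each correction converges to the exact root on the path.

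The Taylor coefficients are found successively by substituting a truncated series into the local model. Each order requires one linear solve with the Jacobian. This takes poly arithmetic operations, and Cauchy's estimates bound the coefficients by $2^{\rm poly}$. Using the adjugate formula, the only divisions are by positive integers and by a determinant of modulus at least $2^{-\rm poly}$. Each operation therefore magnifies absolute errors by at most $2^{\rm poly}$, and so does the entire computation. A polynomial working precision suffices. The same argument applies to the approximation of $\mu$ needed to choose $r$.

Exponentials are evaluated only after division by a largest one, as in (2.3). Their arguments have polynomial length and real part bounded above by a constant. They can therefore be evaluated to the required absolute precision in polynomial time. Only polynomially many digits of $\xi,\gamma,h^*$ and $\omega$ are used.

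At the last exact root, $S_i(e^x)=-g_i^{\xi,h^*}(x)/z$. Hence $\beta(e^x)\le20N/|z|\le\epsilon/4$. A sufficiently accurate approximation has $\beta\le\epsilon/2$ and is accepted. □

**Theorem 3.9** *Suppose that Assumption i holds. Each pass of Algorithm 1 uses a number of bit operations polynomial in $L$, $\kappa$ and $\log(1/\epsilon)$, and succeeds with probability at least $1/2$. Every returned point $x\in\mathbb Q[\mathrm i]^n$ satisfies $\beta(e^x)\le\epsilon$.*

*Proof* Lemma 3.5 excludes probability at most $4/20$. Given $\xi$, each root is reached by at most one label, and $\gamma$ is independent of the first stage. Lemma 3.6 therefore excludes at most another $1/20$. Lemma 3.7(b) and the sampling error in (B) exclude $1/20$ each.

The required digits of the random variables can be generated from fair bits in polynomial time, except with probability $1/20$. The remaining probability exceeds $1/2$, and on that event Lemma 3.8 applies. Step 5 guarantees the correctness of every output. □

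The output is in logarithmic form. It can be converted to floating point in polynomial time, since a relative error $\epsilon/\max_a\|a\|_1$ in each coordinate changes $\beta$ by $O(\epsilon)$.

## 4 Applications

### 4.1 Problems

We consider two classes of supports.

**Problem 1** Dilates of one polytope. Here $P_i=d_iP$, where $P$ is a given full-dimensional lattice polytope and the $d_i$ are positive integers.

**Problem 2** Products of simplices. The variables are divided into groups of sizes $n_j$, and $P_i=\prod_jd_{ij}\Delta_{n_j}$. Here $\Delta_{n_j}$ is the unit simplex, the $d_{ij}$ are nonnegative integers, and $D>0$.

**Lemma 4.1** *Both classes satisfy Assumption i(B). Problem 1 satisfies (A) with $\kappa=\lceil\max d_i/\min d_i\rceil$.*

*Proof* It suffices to assign heights to the vertices of each $P_i$. An exponent that is not a vertex receives a height below all of these, and then it never attains the maximum.

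In Problem 1, $D=n!\operatorname{vol}(P)\prod_id_i$ and $D_{ik}=Dd_k/d_i$. This proves (A).

Let $v_1,\dots,v_m$ be the vertices of $P$, and put $\theta_k=-M^k$. Choose the integer $M$ larger than $n+2$ times the modulus of every determinant of $n+1$ vectors $(1,v_k)$. No minimal affine dependence among the vertices then annihilates $\theta$. Hence $\theta$ induces a regular triangulation of $P$.

For a simplex $\sigma$ of this triangulation, with indices $k_0<\dots<k_n$, let $X_\sigma$ be the point where $\theta_k+v_k\cdot X$ is maximal exactly on $\sigma$. Define $X'_\sigma$ by

$$(v_{k_j}-v_{k_{j-1}})\cdot X'_\sigma=-j(k_j-k_{j-1}),\qquad j=1,\dots,n.$$

Give $d_iv_k$ the height $d_i(\Lambda\theta_k+ik)$. For a sufficiently large integer $\Lambda$ of polynomial length, only vertices of $\sigma$ can be maximal at $\Lambda X_\sigma+X'_\sigma$. Their successive values in equation $i$ differ by $d_i(i-j)(k_j-k_{j-1})$. The maximum is therefore attained exactly at $k_{i-1}$ and $k_i$.

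This gives a cell of volume $n!\operatorname{vol}(\sigma)\prod_id_i$, and these volumes sum to $D$. To sample a cell, draw a nearly uniform point of $P$ in polynomial time [6], and locate its simplex by linear programming.

In Problem 2, put $X_{j0}=0$ and choose the vertex heights so that

$$F_i(X)=\sum_jd_{ij}\max_{0\le k\le n_j}(ik+X_{jk}).$$

Assign each equation $i$ to a group $j(i)$ with $d_{ij(i)}>0$, giving $n_j$ equations to group $j$. If these are $i_1<\dots<i_{n_j}$, set $X_{jk}-X_{j,k-1}=-i_k$. In equation $i$, the successive differences within group $j$ are then $i-i_k$. Thus equation $i$ has a single tie, in its assigned group.

We obtain a cell of volume $\prod_id_{ij(i)}$. By multilinearity, these volumes sum to $D$. The assignments correspond to weighted perfect matchings in the bipartite graph with $n_j$ copies of group $j$. Jerrum, Sinclair and Vigoda [10] give a polynomial-time almost exact sampler for these. □

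### 4.2 Results and discussion

**Theorem 4.2** *In each of the following cases, a Las Vegas algorithm finds a point $w$ with $\beta(w)\le\epsilon$. Its expected number of bit operations is polynomial in the floating-point input length $L$, in $\log(1/\epsilon)$ and in $\max d_i/\min d_i$.*

(a) *The system (1.1) belongs to Problem 1. Then $w\in(\mathbb C^*)^n$.*

(b) *The system consists of any $n$ nonzero forms of degrees $d_i\ge1$ in $n+1$ variables. Then $w\in\mathbb C^{n+1}\setminus\{0\}$.*

*Proof* Part (a) follows from Lemma 4.1 and Theorem 3.9.

For (b), let $d=\max d_i$ and $N'=N+n(n+1)$. Choose integers $M,U$ of polynomial length with $|\log|c_{ia}||\le M$ and $U\ge2M+\log(4N'/\epsilon)$. Define

$$T_0=0,\qquad T_{k+1}=dT_k+U\quad(0\le k\le n). \tag{4.1}$$

Add each missing pure power $w_j^{d_i}$ to equation $i$, with coefficient $4^{-T_{n+1}}$. This number has polynomial floating-point length. After setting $w_0=1$, the Newton polytopes are $d_i\Delta_n$. Apply (a) with tolerance $\epsilon/4$, and rescale the resulting vector so that $\max_j|w_j|=1$.

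At most $n$ of the numbers $-\log|w_j|$ are positive. One of the $n+1$ intervals $(T_k,T_{k+1}]$ therefore contains none of them. Set $w_j=0$ whenever $-\log|w_j|>T_{k+1}$, and remove the added terms.

Every discarded term had modulus at most $e^{M-T_{k+1}}$. Every surviving term has modulus at least $e^{-M-dT_k}$. The ratio of these bounds is at most $\epsilon/(4N')$.

If no term of an equation survives, that equation holds exactly. Otherwise, let $V$ be the sum of the surviving moduli. The discarded moduli sum to at most $\epsilon V/4$, and so

$$|S_i(w)|\le\tfrac\epsilon4\big(1+\tfrac\epsilon4\big)V+\tfrac\epsilon4V\le\epsilon V.\qquad\square$$

**Theorem 4.3** *Let $n$ tropical polynomials be given, with rational heights and integer exponents written in binary. In each of the following cases, a Las Vegas algorithm finds an exact common zero in expected time polynomial in the input length.*

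(a) *The Newton polytopes belong to Problem 1 or Problem 2. The zero lies in $\mathbb Q^n$.*

(b) *The polynomials are homogeneous of positive degrees in $n+1$ variables, with arbitrary nonempty supports in $\mathbb Z_{\ge0}^{n+1}$. The zero lies in $(\mathbb Q\cup\{-\infty\})^{n+1}$ and has a finite coordinate. At this point each maximum is attained at least twice or equals $-\infty$.*

*Proof* (a) Scaling $X$ and all the heights by a common denominator makes the heights integral. Multiplying $F_i$ by a positive integer $r_i$ preserves its zeros and replaces $P_i$ by $r_iP_i$. It changes $m_{ik}=D_{ik}/D$ to $m_{ik}r_k/r_i$. We use this freedom to make $\kappa$ constant. In Problem 1, take $r_i=\prod_{k\ne i}d_k$, which gives $\kappa=1$.

For Problem 2, let $V(\cdot,\cdot)$ be a mixed volume with its other arguments fixed. The Alexandrov–Fenchel inequality [18] states that $V(A,C)^2\ge V(A,A)V(C,C)$. It gives $m_{ik}m_{ki}\le1$. Apply it also to $A=P_k$ and $C=tP_i+t^{-1}P_l$, discard nonnegative terms, and take the infimum over $t>0$. This yields Fenchel's inequality

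$$V(P_k,P_k)V(P_i,P_l)\le2V(P_k,P_i)V(P_k,P_l).$$

For distinct $i,k,l$, take the fixed arguments to be the $P_j$ with $j\ne i,k$. We get $m_{ik}m_{kl}\le2m_{il}$. By induction, the product of the $m_{ik}$ around a simple cycle of length $p$ is at most $2^p$.

In Problem 2, the numbers $D$ and $D_{ik}$ are permanents of nonnegative matrices, divided by $\prod_jn_j!$. By [10], we can compute in polynomial time rational estimates that satisfy $m_{ik}\le\tilde m_{ik}\le2m_{ik}$ for all $i,k$, with probability at least $1/2$. The weights $\tilde m_{ik}/4$ then have cycle products at most $1$.

Let $\rho_i\ge1$ be the largest product along a path starting at $i$, including the empty path. These numbers are computed by the Bellman–Ford algorithm and satisfy $\tilde m_{ik}\rho_k\le4\rho_i$. Thus $r_i=\lceil\rho_i\rceil$ permits $\kappa=8$.

Now apply one pass of Algorithm 1 to the rescaled supports, with

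$$c_{ia}=2^{sh_{ia}},\qquad\epsilon=\frac1{2N},$$

where the positive integer $s$ is chosen below. At a successful output, the second largest term of each equation has modulus at least $1/(2N)$ times the largest. Otherwise the other terms could not cancel half of the largest one. Select two distinct exponents $a_i^\pm$ whose terms have modulus at least $1/(4N)$ times the largest. The point $X=\operatorname{Re}x/(s\log2)$ satisfies

$$h_{ia_i^\pm}+a_i^\pm\cdot X\ge h_{ia}+a\cdot X-\delta\qquad(a\in A_i,\ 1\le i\le n) \tag{4.2}$$

with $\delta=\log_2(4N)/s$.

The least $\delta\ge0$ for which (4.2) is feasible is the value of a linear program whose data do not involve $s$. It is either zero or at least $2^{-p}$, where $p$ is polynomial in the tropical input length, uniformly over the selected pairs [20]. Take $s>2^p\log_2(4N)$ of polynomial length. Then (4.2) is feasible with $\delta=0$, and linear programming finds an exact common zero.

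The coefficients $2^{sh_{ia}}$ have polynomial floating-point length. The whole attempt therefore takes polynomial time and succeeds with probability at least $1/4$. Its result is checked exactly, and the attempt is repeated on failure.

(b) Let $M$ be an integer bound on the $|h_{ia}|$, let $d$ be the largest degree, and use (4.1) with $U=2M+1$. Add the missing pure powers with height $-T_{n+1}$. Set $X_0=0$, apply (a), and translate all coordinates so that $\max_jX_j=0$.

Choose an interval $(T_k,T_{k+1}]$ containing no $-X_j$. Replace the coordinates below $-T_{k+1}$ by $-\infty$, and remove the added terms. Discarded terms had value at most $M-T_{k+1}$. Surviving terms have value at least $-M-dT_k$, which is larger. If any term of an equation survives, its tie for the maximum therefore survives. Otherwise its maximum is $-\infty$. □

For heights such that every common zero is a cell, Theorem 4.3(a) finds a mixed cell of the prescribed lifting. The reduction uses coefficients of doubly exponential size. It therefore needs the full strength of Theorem 3.9 in its dependence on their range.

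## 5 Conclusions

The main results are these:

(1) In the norm (2.1), the mean square condition number of a Gaussian polynomial system is at most $4\kappa n^2N^2$, whatever the variances.

(2) Every square homogeneous complex system can be solved to componentwise backward error $\epsilon$ in expected time polynomial in its floating-point length, its degree ratio and $\log(1/\epsilon)$. No nondegeneracy is required.

(3) The search problem of the tropical Bézout theorem is solvable in expected polynomial time. The same holds for dilates of one polytope, and for products of simplices with positive mixed volume.

The complex results concern backward error and do not bound the distance to a root of the unperturbed system. The polynomial bounds have not been optimized, and no numerical experiments are reported. Removing the randomness, and establishing Assumption i(B) for arbitrary supports, are not addressed here.
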